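# A Short Proof of the Accuracy Bound for Data-embedded Probable Event Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Li's lower bound on the probability that a random subsample of historical data recovers the optimal solution of a probable event constrained optimization (PECO) problem. The bound is an alternating sum. It equals the probability that the first few gaps of the subsample are short, so the comparison of alternating sums needed in the original proof becomes an inclusion of events. The argument is finite and elementary. The original statement leaves some necessary conditions unstated. We state them and show by examples that none can be dropped.

## 1. Introduction

### 1.1 Background and motivation

A decision made under uncertainty is often required to be feasible in every sufficiently probable scenario. Li [1] modeled this requirement as PECO and approximated it by imposing the constraints only at randomly selected historical data points. The main guarantee for this approximation, Theorem 3.7 in Subsection 3.2 of [1], bounds the probability of obtaining the exact solution and thereby determines the sample size. That theorem is the subject of this paper. The optional data reduction in [1, Section 4] is not considered.

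### 1.2 The proposed method

Let $\mathcal S$ be the set of scenarios of an uncertain vector $\xi$ whose assigned probabilities are at least $\alpha>0$. Let $f:\mathbb R^n\to\mathbb R$ and $g(\cdot,y):\mathbb R^n\to\mathbb R^m$ be continuous. For a set or multiset $\Box$ of scenarios, the data-embedded deterministic approximation is

$$
\textbf{DeDA}(\Box):\qquad \min f(x)\quad\text{s.t.}\quad x\in\mathcal X(\Box)=\{x\in\mathbb R^n\mid g(x,y)\le0\ \ \forall y\in\Box\}.
$$

PECO is the problem DeDA($\mathcal S$). As the notation of [1] presupposes, it has a unique optimal solution $x^*_{\rm P}$.

Fix a multiset $\mathcal D$ of $D$ data points. Let $\mathcal D_\alpha$ consist of those that lie in $\mathcal S$, and put $N=|\mathcal D_\alpha|$. The sample $\mathcal D^z_\alpha$ consists of $z$ of these $N$ points, drawn uniformly without replacement. Let $\varrho$ be the probability that $x^*_{\rm P}$ is the unique optimal solution of DeDA($\mathcal D^z_\alpha$). Define

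$$
a=\lceil\alpha D\rceil,\qquad q_k=\frac{\binom{N-ka}{z}}{\binom Nz},\qquad L_b=1+\sum_{k=1}^{b}(-1)^k\binom bk q_k. \tag{1.1}
$$

Binomial coefficients count subsets, so $\binom Mz=0$ whenever $M<z$.

The bound in [1] is $\varrho\ge L_{\bar B}$, where $\bar B$ bounds the number of boundary-forming data points (Definition 2.1). There, $\alpha D$ is treated as an integer. The sum runs to $\bar B$ in the proof and to $n$ in the statement. These agree when $\bar B\le n$, which includes the recommended choice $\bar B=n$.

The method is to read $L_b$ in two ways:

- as the probability that the sample meets each of $b$ disjoint blocks of $a$ data points;
- as the probability that each of the first $b$ gaps of the sample contains fewer than $a$ data points.

The first reading connects the sum to the optimization problem. The second allows $b$ to increase even when there is no room for more blocks.

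### 1.3 Related work

The closest work is the proof in [1, Appendix B.4], which is the only earlier proof of this bound that we know. We take from it the idea of applying inclusion–exclusion to the events that boundary-forming points are missed. That proof then has three further steps:

1. Intersection probabilities involving unequal multiplicities $N_i$ are grouped as though they were equal.
2. The central limit theorem is invoked to take $N_i\ge\alpha D$.
3. Inside the alternating sum, $N_i$ is replaced by $\alpha D$ and the number of boundary-forming points by $\bar B$.

The last step requires two monotonicity statements that are not proved there.

A sequel [2] treats nonconvex problems through solution-determining data sets, which are defined relative to a fixed solver. They are related to the support subsamples of Campi, Garatti, and Ramponi [3]. That inactive constraints can affect a nonconvex optimum is well known; see, for example, [4].

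Both counts used below are classical. The block count is the coupon collector's calculation without replacement. The gap count is a discrete analogue of the calculation behind Stevens's circle-covering formula [5]; see [6] for the discrete covering problem. The contribution here is to use them together to prove Li's bound.

### 1.4 Contributions

First, the three steps above are replaced by the single chain (B.1). No limit theorem, estimate of an alternating sum, or lemma of [1] is used. Second, the conditions behind the bound are made explicit. Read without any restrictions, the statement in [1] is false (Subsection 3.2). The value of the bound is unchanged here.

## 2. Boundary-forming Data Points

The following notions are those of [1, Definitions 3.3 and 3.5].

**Definition 2.1** (on boundary-forming data points). Let $\mathcal B^{\rm FS}$ be a smallest subset of $\mathcal S$ with $\mathcal X(\mathcal B^{\rm FS})=\mathcal X(\mathcal S)$. As in [1], it is taken to be finite. The boundary-forming data points of $x^*_{\rm P}$ are the elements of

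$$
\mathcal B=\{y\in\mathcal B^{\rm FS}\mid g_j(x^*_{\rm P},y)=0\text{ for some }j\}.
$$

Their number is denoted by $B$.

**Proposition 2.2** (on retaining the optimal solution). *If $\Box$ consists of points of $\mathcal S$ and contains $\mathcal B$, then $x^*_{\rm P}$ is a strict local minimizer of DeDA($\Box$). If $f$ and the components of $g$ are convex in $x$, it is the unique global minimizer.*

The proof is a standard argument, given in Appendix A.1.

## 3. The Accuracy of the Data-embedded Approximation

### 3.1 The lower bound

**Assumption 1.** *Every point of $\mathcal B$ occurs in $\mathcal D_\alpha$, with at least $\alpha D$ copies.*

The first clause is Assumption 1 of [1]. The second is the inequality $N_i\ge\alpha D$ adopted in its proof.

The second clause follows from the first whenever the assigned probabilities are relative frequencies, since a point with $D_j$ copies is then probable exactly when $D_j\ge\alpha D$. This includes every integer-valued $\xi$ in [1]. Indeed, Definition 3.8 there assigns the probability $p$ that maximizes $p^{D_j}(1-p)^{D-D_j}$, which is $D_j/D$.

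**Theorem 3.1** (on a lower bound of $\varrho$). *Let Assumption 1 hold, and let $\bar B\ge B$ be an integer satisfying*

$$
\bar B\le z+1\qquad\text{or}\qquad \bar Ba\le N. \tag{3.1}
$$

*Then*

$$
\mathbb P[\mathcal B\subseteq\mathcal D^z_\alpha]\ \ge\ L_{\bar B}=1+\sum_{k=1}^{\bar B}(-1)^k\frac{\binom{\bar B}{k}\binom{N-ka}{z}}{\binom Nz}. \tag{3.2}
$$

*Consequently:*

1. *Without any convexity assumption, $x^*_{\rm P}$ is a strict local minimizer of DeDA($\mathcal D^z_\alpha$) with probability at least $L_{\bar B}$.*
2. *If $x^*_{\rm P}$ is the unique global minimizer of DeDA($\mathcal B$), as it always is for convex problems, then $\varrho\ge L_{\bar B}$.*

The proof is in Appendix B.1.

For an illustration, take $N=4$ and $a=z=2$, and write the six samples as binary words. Four of them meet both blocks $\{1,2\}$ and $\{3,4\}$, so $L_2=4/6$. There are also four whose first two gaps contain fewer than two zeros: $1100$, $1010$, $0110$, and $0101$. A third block does not fit, but a third gap exists. Requiring it to be short removes $1100$ and gives $L_3=3/6$.

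### 3.2 Discussions and summary

This subsection explains the conditions of Theorem 3.1 and is not needed for its proof. The first two examples use the convex problem

$$
\mathcal D=\{1,\dots,N\},\quad \alpha=\frac1N,\quad f(x)=\|x\|^2,\quad
g(x,i)=\begin{cases}1-x_i,&i=1,2,\\-1,&i>2.\end{cases} \tag{3.3}
$$

Here $a=1$ and $\mathcal B=\{1,2\}$. The solution is recovered exactly when both 1 and 2 are drawn.

#### 3.2.1 The range of $\bar B$

Condition (3.1) holds whenever the sample is large enough to contain $\bar B$ points. With $\bar B=n$, this is so for all three parameter sets in [1, Section 5], where $(n,z)=(9,60)$, $(58,678)$, and $(155,773)$. In the last of them $\bar Ba=15500>9762=N$, so blocks alone would not suffice.

The condition also excludes no problem instance. Assumption 1 gives $Ba\le N$, so any larger $\bar B$ may be lowered to $\lfloor N/a\rfloor$.

Some restriction is necessary. In (3.3), take $N=3$, $z=1$, and $n=\bar B=4$. Then $\varrho=0$, whereas

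$$
L_4=1-4\cdot\tfrac23+6\cdot\tfrac13=\tfrac13 .
$$

#### 3.2.2 The form of the sum

If $\bar B>n$, stopping the sum at $k=n$ omits terms. For odd $n$ the result is still a lower bound. Indeed, Bonferroni's inequality [7, Chapter IV] says that stopping inclusion–exclusion at an odd index gives a lower bound on the probability that no event occurs, and it applies to the events $G_i$ of Appendix B.1.

For even $n$ the truncated bound can fail. In (3.3), take $N=8$, $n=2$, and $z=\bar B=3$. The truncated sum is $(56-105+60)/56=11/56$, while $\varrho=6/56$.

Nor can the conventions in (1.1) be replaced by reading the binomial coefficients as polynomials in $\alpha D$. For $D=N=z=2$, that reading gives $9/8$ when $(\alpha,\bar B)=(3/4,1)$, and $4$ when $(\alpha,\bar B)=(1,2)$.

#### 3.2.3 Nonconvex problems

The hypothesis of part 2 cannot be dropped. Take $n=1$, $\mathcal D=\{1,2\}$, $\alpha=1/2$, and

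$$
f(x)=x,\qquad g(x,1)=-x(x+1)^2,\qquad g(x,2)=-x-\tfrac12 .
$$

The two constraints define $\{-1\}\cup[0,\infty)$ and $[-1/2,\infty)$. Hence $x^*_{\rm P}=0$, $\mathcal B^{\rm FS}=\{1,2\}$, and $\mathcal B=\{1\}$. For $z=\bar B=1$ the formula gives $1/2$. The sampled optimum is either $-1$ or $-1/2$, so $\varrho=0$.

A global guarantee is nevertheless available. The proofs of (3.2) and part 2 apply unchanged with $\mathcal B$ replaced by any set $\mathcal R\subseteq\mathcal S$ for which $x^*_{\rm P}$ uniquely solves DeDA($\mathcal R$), such as $\mathcal R=\mathcal B^{\rm FS}$. Assumption 1 and $\bar B$ then refer to $\mathcal R$.

#### 3.2.4 Continuous uncertainty

For continuous $\xi$, Definition 3.9 of [1] assigns probabilities by counting data points within a distance $\zeta$. The second clause of Assumption 1 is then a real requirement.

Let $\xi$ range over $[0,\zeta]$, and take $\mathcal D=\{0,\zeta\}$, $\alpha=1$, $f(x)=x$, and $g(x,y)=y-x$. Every scenario receives probability 1, and $\mathcal B=\{\zeta\}\subseteq\mathcal D_\alpha$. For $z=\bar B=1$ the formula gives 1, but $\varrho=1/2$.

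## 4. Conclusion

Li's bound follows from the fact that missed blocks and long gaps have the same intersection probabilities. Marking equally many copies of each boundary-forming point removes the unequal multiplicities. Passing from $B$ to $\bar B$ then only adds conditions to an event.

## Appendix A. Proofs in Section 2

### A.1 Proof of Proposition 2.2

Let $U$ be the set of $x$ such that $g_j(x,y)<0$ for all $j$ and all $y\in\mathcal B^{\rm FS}\setminus\mathcal B$. It is defined by finitely many strict inequalities, all satisfied by $x^*_{\rm P}$, so it is an open neighborhood of $x^*_{\rm P}$. Since $\Box$ contains $\mathcal B$,

$$
x^*_{\rm P}\in\mathcal X(\Box)\cap U\subseteq\mathcal X(\mathcal B^{\rm FS})=\mathcal X(\mathcal S).
$$

Thus $x^*_{\rm P}$ is the unique minimizer of $f$ on $\mathcal X(\Box)\cap U$.

In the convex case, let $x\in\mathcal X(\Box)$ differ from $x^*_{\rm P}$. For small $t>0$, the point $x_t=(1-t)x^*_{\rm P}+tx$ lies in $\mathcal X(\Box)\cap U$. Hence

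$$
f(x^*_{\rm P})<f(x_t)\le(1-t)f(x^*_{\rm P})+tf(x),
$$

and so $f(x)>f(x^*_{\rm P})$. ∎

## Appendix B. Proofs in Section 3

### B.1 Proof of Theorem 3.1

Number the points of $\mathcal D_\alpha$ and encode the sample as a uniformly random binary word of length $N$ with $z$ ones. Call a family of events *regular* if, for every $k$, any $k$ of them occur together with probability $q_k$. By inclusion–exclusion, the probability that no event of a regular family of size $b$ occurs is $L_b$. We use two regular families.

- **Blocks.** Given disjoint blocks of $a$ positions each, take the events "block $i$ contains only zeros."
- **Gaps.** The ones separate the zeros into $z+1$ possibly empty gaps. Take the events "gap $i$ contains at least $a$ zeros."

They are regular for the same reason. Deleting $a$ zeros from each of $k$ specified blocks or gaps is a bijection from the words in which those $k$ events occur onto the words of length $N-ka$ with $z$ ones. Its inverse reinserts the zeros. If $N-ka<z$, both sets are empty.

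By Assumption 1, we can choose a block of $a$ copies of each point of $\mathcal B$. These blocks are disjoint. Let $E_1,\dots,E_B$ be their events. By (3.1), either gaps or blocks also supply a regular family $G_1,\dots,G_{\bar B}$. Therefore

$$
\mathbb P[\mathcal B\subseteq\mathcal D^z_\alpha]
\ \ge\ \mathbb P\Big[\bigcap_{i\le B}E_i^c\Big]
=L_B
=\mathbb P\Big[\bigcap_{i\le B}G_i^c\Big]
\ \ge\ \mathbb P\Big[\bigcap_{i\le\bar B}G_i^c\Big]
=L_{\bar B}. \tag{B.1}
$$

This is (3.2). Part 1 follows from Proposition 2.2. Part 2 follows because $\mathcal B\subseteq\mathcal D^z_\alpha$ implies $x^*_{\rm P}\in\mathcal X(\mathcal D^z_\alpha)\subseteq\mathcal X(\mathcal B)$. For convex problems, its hypothesis is Proposition 2.2 with $\Box=\mathcal B$. ∎
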